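# Straight-Through Gate Training Discovers Rate-Optimal Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning during training with learned Bernoulli gates is meant to return the most accurate network of a given cost, but existing theory does not say how good the returned network is. We prove that, when the complexity penalty is raised gradually, the mean training dynamics attain the optimal worst-case trade-off. For one hidden layer, a single run from a wide random initialization comes within a factor 4 in width, and the square root of a logarithm in error, of the best guarantee that any pruning method can give. For ReLU units in dimension $d$, the error with $m$ units is $O(m^{-1/2-3/(2d)}\sqrt{\log m})$, which beats the Monte Carlo rate and has the optimal exponent. The cause is the bias of the straight-through estimator. We show that this estimator descends a hidden objective whose stable points contain no redundant units, a property that exact gradients lack. With a secant correction of the estimator, we also obtain a cost-aware bound for combined layer and unit pruning of smooth residual networks of any depth.

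## 1 Introduction

A popular way to prune a neural network is to multiply its structures by Bernoulli random variables and to learn their probabilities together with the weights [1–4]. Guenter and Sideris [1] gate both the units and the blocks of a residual network and charge each structure for its computational cost. They train the gates with the straight-through estimator [5] and delete a structure once its probability falls below a threshold. Their aim is to discover an optimal structure in one training run.

The analysis in [1] shows that the objective is minimized by a deterministic network and that sufficiently small structures cannot recover. It leaves open whether training finds a network that is small for its accuracy. There are reasons for doubt: the objective has wasteful local minima, the gate gradients are biased, and deletions are irreversible.

Approximation theory supplies the standard against which an answer should be measured. Sampling $m$ units from a norm-bounded network gives error $m^{-1/2}$ [6]. For ReLU units in dimension $d$, the best possible rate is $m^{-1/2-3/(2d)}$ [7, 8]. This rate has been reached by geometric constructions and by greedy selection [9, 10]. To our knowledge, it has not been proved for any gradient-based pruning method.

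### 1.1 Overview of the Approach and Summary of Contributions

We analyze the ordinary differential equation (ODE) behind gate training, as [1] does, but we retain the bias of the estimator. We make two changes to the method, both familiar from practice: weight decay is charged only to active units [3], and the penalty coefficient $\nu$ is increased in stages [11]. The contributions are as follows.

1. **A hidden objective (Theorem 3.1).** Straight-through training has an exact Lyapunov function. In it, the linear cost of a gate probability $\theta$ is replaced by $-\frac12\log(1-\theta)$ plus a constant. Deletions do not increase this function.
2. **No redundancy (Theorem 3.2).** At the points to which training converges, the Gram matrix of the surviving unit outputs has smallest eigenvalue at least a constant times $\nu$. This bounds the number of survivors.
3. **Optimality (Theorems 3.3 and 3.4).** Doubling $\nu$ raises the Lyapunov function only by the current penalty, which item 2 controls. For one hidden layer, the sum of these increments matches a lower bound valid for all pruning methods, up to a logarithm.
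4. **Deep networks (Theorem 3.6).** With a corrected estimator, a single coefficient $\nu$ competes with every choice of layer widths at once.

Optimality is meant in the worst case over a norm ball. The results concern the mean dynamics, and they do not bound the duration of a stage.

Section 2 sets up the model and Section 3 states the results. Section 4 discusses earlier work, Section 5 shows that exact gradients can fail, and Section 6 concludes. Proofs are in the Appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the $L^2$ norm over the random inputs of a function. The index $l$ refers to blocks, $i$ to units, and $g$ to gates of either kind.

## 2 Problem Formulation and Background Material

### 2.1 Gated Networks

We consider the residual network

$$z^1=x,\qquad z^{l+1}=W_3^lz^l+\xi_B^l\sum_{i\in I_l}\xi_i\,\rho_i\,\varphi(w_i;z^l),\qquad \hat y=z^{L+1}.\tag{1}$$

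The skip matrices $W_3^l$ are fixed. Unit $i$ has a scale $\rho_i>0$ and a direction $w_i$ in a product $\Omega$ of unit spheres. The function $\varphi$ is continuous, satisfies $\|\varphi\|\le1$ on the features that occur, and may depend on $l$. The standard example is $\varphi((a,b);z)=a\,\mathrm{act}(b^Tz)$, with biases absorbed in a constant coordinate of $z$.

The gates $\xi_g\sim\mathrm{Bernoulli}(\theta_g)$ are independent. A block may be ungated, in which case $\xi_B^l\equiv1$. Let $U(g)$ be the set of units that gate $g$ multiplies. Gate $g$ has a cost $c_g>0$, equal to $c_l$ for a unit of block $l$ and to $\alpha$ for a block. The cost $J$ of a deterministic network is the sum of the costs of its structures. Up to an additive constant, this covers the complexity index of [1] when the channels are not gated, as in its experiments.

For a loss $\ell\ge0$ and $\lambda>0$, the training objective is

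$$C=\mathbb E\Big[\ell(\hat y,y)+\lambda\sum_l\xi_B^l\sum_{i\in I_l}\xi_i\rho_i\Big].\tag{2}$$

For a ReLU unit with fan-out weights $\sqrt\rho\,a$ and fan-in weights $\sqrt\rho\,b$, the term $\lambda\rho$ is ordinary weight decay.

By the *quadratic case* we mean one ungated block with $W_3^1=0$ and $\ell=\frac12\|\hat y-y\|^2$. Write $f=\mathbb E[y\mid x]$, $C_*=\frac12\|y-f\|_2^2<\infty$ and $\varphi_i=\varphi(w_i;\cdot)$. Then

$$C=C_*+\tfrac12\|\hat f-f\|_2^2+\tfrac12\sum_i\theta_i(1-\theta_i)\rho_i^2\|\varphi_i\|_2^2+\lambda\sum_i\theta_i\rho_i,\qquad \hat f=\sum_i\theta_i\rho_i\varphi_i .\tag{3}$$

In this case the output of training is the deterministic network $\hat f$. We call $\sum_i\theta_i\rho_i$ its norm.

### 2.2 Gate Gradients

Let $C_g(t)$ be the expectation (2) with $\xi_g$ replaced by the number $t$. Scaling all $\rho_i$, $i\in U(g)$, has the same effect as scaling $\xi_g$. Hence

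$$\frac{\partial C}{\partial\theta_g}=C_g(1)-C_g(0),\qquad X_g:=\sum_{i\in U(g)}\rho_i\frac{\partial C}{\partial\rho_i}=\theta_gC_g'(1).\tag{4}$$

The straight-through estimator differentiates with respect to the sampled gate, so its mean is $\theta_gC_g'(1)+(1-\theta_g)C_g'(0)$. We work with

$$G_g=(2\theta_g-1)\,C_g'(1)+2(1-\theta_g)\big(C_g(1)-C_g(0)\big).\tag{5}$$

If $C_g$ is a quadratic polynomial, then $2(C_g(1)-C_g(0))=C_g'(0)+C_g'(1)$. Therefore **in the quadratic case $G_g$ is exactly the mean straight-through gradient**. In other cases it is a secant correction of that gradient.

### 2.3 The Benchmark

The difficulty of pruning is measured by how linearly independent $m$ units can be:

$$s_m=\max_{w_1,\dots,w_m\in\Omega}\ \min_{\|u\|=1}\Big\|\sum_{i=1}^mu_i\,\varphi(w_i;\cdot)\Big\|_2 .\tag{6}$$

This sequence is non-increasing and at most 1. It depends on the activation and on the input distribution. We write $s_{l,m}$ when the input is $z^l$.

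In the quadratic case, $\mathcal F_A$ denotes the set of functions $\int\varphi(w;\cdot)\,d\mu(w)$, where $\mu$ is a nonnegative measure of mass at most $A$. We assume that the family of units is closed under change of sign.

## 3 Main Results

### 3.1 The Algorithm

The mean training dynamics are

$$\dot\rho_i=-\rho_i\frac{\partial C}{\partial\rho_i},\qquad \dot w_i=-\frac{\kappa}{\rho_i}\nabla_{w_i}C,\qquad \dot\theta_g=-\eta(\theta_g)\,(G_g+\nu c_g),\tag{7}$$

where $\nabla_{w_i}$ is the gradient on $\Omega$ and $\kappa\ge0$. For ReLU units whose fan-in and fan-out norms are equal, $\kappa=1/2$ gives ordinary gradient flow on the weights, with time rescaled by 2. If $\kappa=0$, the directions are frozen and are not counted as state variables.

Fix a level $\bar V>0$. The gate learning rate $\eta$ is a smooth positive function on $(0,1)$ such that

$$\eta(\theta_g)\le\frac{\lambda(1-\theta_g)}{4\bar V}\tag{8}$$

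at all states where the function $V$ in (9) below is at most $\bar V$. At these states the gates are bounded away from 1, so a small constant rate qualifies.

> **Algorithm 1: Staged learning and pruning**
>
> **Require:** a network with all $\theta_g\in(\frac12,1)$, and $\nu_0>0$.
>
> For stages $j=0,1,2,\dots$:
>
> **Step 1.** Set $\nu=\nu_j=2^j\nu_0$.
>
> **Step 2.** Follow (7) for an integer length of time.
>
> **Step 3.** Whenever some $\theta_g$ reaches $\theta_{tol}=\frac12$ during Step 2, permanently remove the corresponding unit, or the corresponding block with its units.

We assume the following.

- **(A1)** $C$ is twice continuously differentiable in the state variables, up to and including $\rho_i=0$. It is either real analytic or definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$.
- **(A2)** Outside the quadratic case, the data are bounded, and $\ell$ and $\varphi$ have four continuous derivatives in the features.

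Assumption (A1) holds for analytic $\varphi$ and $\ell$ with any bounded data. In the quadratic case with $\kappa=0$, it holds for every activation and every distribution, since (3) is a polynomial. It also holds in the quadratic case for ReLU units with $\kappa>0$, when $x$ is uniform on a sphere and $f$ is a finite ReLU network. There (3) is built from the arc-cosine kernel, which is definable and twice continuously differentiable.

### 3.2 Convergence Results

Define

$$V=C+\nu P,\qquad P=\sum_gc_g\psi(\theta_g),\qquad \psi(\theta)=\frac12+\frac12\log\frac1{2(1-\theta)},\tag{9}$$

where the sum is over surviving gates. Since $\psi(\frac12)=\frac12$ and $\psi'\ge1$ on $[\frac12,1)$, we have $\psi(\theta)\ge\theta$ there.

We call a state *second-order stationary* if all $\rho_i>0$, all $\theta_g\in[\frac12,1)$, $\nabla V=0$, and the Hessian of $V$ is positive semidefinite.

**Theorem 3.1.** *For almost every initial state, the following holds for all choices of stage lengths, as long as the stages begin with $V\le\bar V$. No two gates reach the threshold simultaneously. Within each stage $V$ is non-increasing, including at removals. Each stage, if continued forever, converges to a second-order stationary state.*

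*Proof.* See Appendix A. ∎

We call a stage *complete* if it is stopped so late that continuing it would remove nothing more, and $P$ is at most twice its limit. By Theorem 3.1, every sufficiently long stage is complete.

Next we describe the limit points. Fix a block $l$, a data point, and a realization of all gates other than the unit gates of this block. Let $F(v)$ be the loss when the sum over $I_l$ in (1) is replaced by the vector $v$. We say that positive numbers $(B_l,\Lambda_l)$ *bound block $l$* at a state if, almost surely,

$$\sum_{i\in I_l}\rho_i\le B_l,\qquad \|D^pF(v)\|\le\Lambda_lB_l^{2-p}\quad\text{for }\|v\|\le B_l,\ p=2,3,4.\tag{10}$$

In the quadratic case we take $\Lambda_1=1$.

**Theorem 3.2.** *At a second-order stationary state, let block $l$ have $k\ge1$ units and be bounded by $(B_l,\Lambda_l)$. Put $N=B_l\sqrt{\Lambda_l/(\nu c_l)}$.*

*(a) Every gate $g$ of this block, including the block gate, satisfies $\nu c_g\le(1-\theta_g)\Lambda_l\big(\sum_{i\in U(g)}\rho_i\big)^2$.*

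*(b) In the quadratic case,*

$$\Big\|\sum_iu_i\rho_i\varphi_i\Big\|_2^2\ge\tfrac23\,\nu c_1\|u\|^2\quad\text{for all }u\in\mathbb R^k,\qquad\text{and}\qquad k\le\sqrt6\,N\,s_{\lceil k/2\rceil}.\tag{11}$$

*(c) In general, $k\le11\,N\max\{s_{l,\lceil k/2\rceil},\,k^{-1/2}\}$.*

*Proof.* See Appendix B. ∎

Part (a) says that each survivor is large. On its own it gives $k\le N$, which corresponds to the Monte Carlo rate. Part (b) says that no combination of survivors nearly cancels, and this gains the factor $s_{\lceil k/2\rceil}$.

### 3.3 The Optimal Trade-off between Accuracy and Size

**Theorem 3.3.** *Consider the quadratic case with $c_1=1$. Let $A>0$, $m\ge1$, and $\sigma\in(0,1]$ with $\sigma\ge s_m$. Set*

$$\varepsilon=\sigma\sqrt{\frac{\log(e/\sigma)}{m}},\qquad\lambda=756\,A\varepsilon^2,\qquad\bar V=C_*+3\lambda A.$$

*(a) From almost every initial state with $V\le C_*+2\lambda A$, Algorithm 1 with complete stages reaches, after finitely many stages, a network $\hat f$ with fewer than $2m$ units, norm at most $3A$, and*

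$$\|\hat f-f\|_2\le68\,A\,\varepsilon .$$

*(b) Let $f\in\mathcal F_A$ and $\delta>0$. Draw $K$ units independently, with $w_i$, $\rho_i$ and $\theta_i$ independent and uniform on $\Omega$, $(A/K,2A/K)$ and $(\frac12,\frac34)$, respectively. Train only the scales for time $6\log(2eK)/\lambda$, and then start Algorithm 1 with $\nu_0=\lambda A/(3K)$. If $K$ is large enough, independently of $f$, the conclusion of (a) holds with probability at least $1-\delta$. For a fixed $\Omega$ and a Lipschitz family $\varphi$, it suffices that $K$ be polynomial in $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* See Appendix C. ∎

Part (a) also covers the compression of a given network $f$ of norm at most $A$. One starts near $f$, with gates near 1 and $\nu_0$ small.

**Theorem 3.4.** *For every family of units and every input distribution:*

*(a) There is a network of norm $A$ with $m$ units whose distance from every linear combination of at most $m/2$ of its units is at least $As_m/\sqrt{2m}$.*

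*(b) For any collection of $2^m$ functions, some $f\in\mathcal F_A$ is at distance at least $As_m/(2\sqrt m)$ from all of them.*

*Proof.* See Appendix D. ∎

Thus no pruning method that keeps $m/2$ units can guarantee an error below a constant times $As_m/\sqrt m$, even by exhaustive search with refitted output weights. Neither can any model described by $m$ bits. Algorithm 1 reaches this error, up to the factor $\sqrt{\log(e/s_m)}$, with fewer than $2m$ units.

**Corollary 3.5.** *Let $d\ge2$, let $\varphi=\pm(b^Tx)_+$ with $b$ a unit vector, and let $x$ have any distribution on the unit ball of $\mathbb R^{d+1}$. This includes $d$ inputs with a bias. Then $s_m=O_d(m^{-3/(2d)})$. Hence, under (A1), Theorem 3.3 yields fewer than $2m$ units and*

$$\|\hat f-f\|_2=O_d\Big(A\,m^{-\frac12-\frac3{2d}}\sqrt{\log(2m)}\Big).$$

*Proof.* See Appendix D. ∎

For $d$ inputs uniform on a ball, with a bias, this exponent cannot be improved by any norm-bounded networks with $O(m)$ units, however they are found [8].

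### 3.4 Combined Layer and Unit Pruning of Deep Networks

Let $V_0$ be the value of $V$ at any chosen instant of stage 0. For example, it may be the value reached by training under the negligible penalty $\nu_0$.

**Theorem 3.6.** *Take an initial state as in Theorem 3.1. Suppose that stages $0,\dots,j$ begin with $V\le\bar V$ and that stages $0,\dots,j-1$ are complete. For each block choose an integer $m_l\ge1$, a number $\sigma_l\in[m_l^{-1/2},1]$ and a pair $(B_l,\Lambda_l)$. Assume that, at the limit point of each of these complete stages, every surviving block $l$ is bounded by $(B_l,\Lambda_l)$ and has $s_{l,m_l}\le\sigma_l$.*

*Then throughout stage $j$, with $\nu=\nu_j$, a deterministic subnetwork drawn from the gates has expected training objective $C$ and a cost $J$ such that*

$$C+\nu\,\mathbb EJ\le V_0+54\sum_{l=1}^L\left[\Big(\nu c_l(m_l-1)+\sigma_lB_l\sqrt{\Lambda_l\nu c_l}\Big)\log\frac e{\sigma_l}+\nu\alpha\log\Big(1+B_l\sqrt{\tfrac{\Lambda_l}{\nu\alpha}}\Big)\right].\tag{12}$$

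*Proof.* See Appendix C. ∎

The first term in the brackets is at most

$$\frac32\Big(\frac{\Lambda_lB_l^2\sigma_l^2}{m_l}+\nu c_lm_l\Big)\log\frac e{\sigma_l}.$$

When $\sigma_l=s_{l,m_l}$, the expression in parentheses is the squared error scale of Theorem 3.4, weighted by the curvature $\Lambda_l$, plus the price of $m_l$ units. The algorithm does not know the $m_l$, so (12) holds for the best choice of all of them.

Taking $m_l=\sigma_l=1$ bounds the excess over $V_0$ by $54\sqrt\nu\sum_lB_l\sqrt{\Lambda_l}(\sqrt{c_l}+\sqrt\alpha)$. This has no explicit dependence on the initial widths or depth.

The deep result is weaker than Theorem 3.3 in three respects. It uses the corrected gradient (5), and it does not exploit values of $s_{l,m}$ below $m^{-1/2}$. It also involves the norms $B_l$ actually reached, for which our only general bound is $4\bar V/\lambda$.

## 4 Review of Related Literature

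*Learned Gates:* Bernoulli gates with straight-through gradients are used in [1, 2, 4], and relaxed gates with gated weight decay in [3]. Growing penalties were proposed on empirical grounds in [11]. The convergence theorems of [1, 2] concern exact or unbiased gradients. The view of the straight-through estimator as a quadrature rule for a finite difference, which lies behind (5), appears in [12]. That work seeks to reduce the bias, whereas our proofs depend on it.

*Concave Penalties:* Adaptive dropout is known to be equivalent to penalized regression with sparsity-inducing penalties [13]. Using second-order conditions of concave penalties to obtain linear independence of the selected features is also known [14]. The closest work is by Pieper and Petrosyan [15]. They show that local minimizers of shallow networks with logarithm-like penalties have finitely many units and retain an approximation guarantee. Here the logarithm is produced by the estimator, and the second-order condition is converted into an optimal relation between width and error.

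*Approximation and Compression Rates:* The Monte Carlo rate is due to Maurey, Jones and Barron [6], and the sharp ReLU rates are in [7, 8]. The orthogonal greedy algorithm attains rates governed by metric entropy [9, 10]. We borrow from that analysis the principle that a compact family cannot contain many well-conditioned elements. Greedy subnetwork selection is analyzed in [16], and width-independent compression of trained deep networks in [17]. These works select or construct units by a dedicated procedure.

*Training Wide Networks:* The scale and direction dynamics in (7), and the mirror descent estimate used for Theorem 3.3(b), come from Chizat [18]. They ensure that a wide network fits the target, which is the starting point of our pruning argument.

## 5 An Example in Which Exact Gradients Fail

Consider the quadratic case with $\kappa=0$, $c_1=1$, and two orthonormal functions $p_1,p_2$. Let $k\ge2$ units compute $p_1$, each with scale $1/k$. Let one further unit compute $p_2$ with scale $\tau=1/(2k)$. The target is $f=(1+\lambda)p_1+(\tau+\lambda)p_2$. With all gates equal to 1, this state minimizes $C$.

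Run the stages from $\nu_0<1/(8k^2)$, using the exact gradient $\partial C/\partial\theta_g$ in place of $G_g$, a constant learning rate, and projection of the gates onto $[0,1]$. The two groups of units evolve independently. At the initial state each copy of $p_1$ has $\partial C/\partial\theta_i=-1/(2k^2)$. The last unit always has

$$\partial C/\partial\theta=\rho^2/2-\tau\rho\ge-1/(8k^2),$$

with equality at the initial state. Nothing moves until $\nu$ first exceeds $1/(8k^2)$, and at that stage $\nu\le1/(4k^2)$. The only unit computing $p_2$ is then removed, while all $k$ copies of $p_1$ remain. Consequently, every network on this run with at most $k$ units has objective at least $1/(8k^2)$ above the minimum, although two units attain the minimum.

Now use straight-through gradients from almost any nearby state, with $\nu_0$ small. The initial value of $V$ can be made arbitrarily close to the minimum of $C$. By (11), a complete first stage leaves linearly independent units, hence at most two. By Theorem 3.1, the objective of the resulting network is no larger than the initial value of $V$.

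## 6 Conclusion

Gate training with a slowly increasing penalty finds one-hidden-layer networks whose trade-off between accuracy and size is optimal in the worst case, up to constants and a logarithm. The bias of the straight-through estimator supplies the concavity that destabilizes redundant groups of units. The same mechanism gives a cost-aware bound for smooth deep networks. Bounds on the stage lengths, the effect of mini-batch noise, and deep ReLU networks remain open.

## Appendix A: Proof of Theorem 3.1

**Descent.** Put $Y_g=2(1-\theta_g)\,\partial V/\partial\theta_g$ and $\gamma_g=2-1/\theta_g\in[0,1]$. Since $\psi'(\theta)=1/(2(1-\theta))$, equations (4) and (5) give the identity

$$G_g+\nu c_g=\gamma_gX_g+Y_g.\tag{13}$$

Thus (7) has the form $\dot\zeta=-\Gamma(\zeta)\nabla V(\zeta)$, where $\zeta$ is the state and $\Gamma$ is a smooth, nonsymmetric matrix. This vector field is $C^1$ on the open set where $\rho_i>0$ and $0<\theta_g<1$.

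Let $R=\sum_i\rho_i$ and $\eta_g=\eta(\theta_g)/(1-\theta_g)$. All gates are at least $\frac12$, so $V\ge\lambda R/4$. Hence (8) gives $\eta_gR\le1$ whenever $V\le\bar V$. Each unit belongs to at most two sets $U(g)$, so Cauchy–Schwarz gives $\sum_gX_g^2\le2R\sum_iX_i^2/\rho_i$. Using $-Y(\gamma X+Y)\le(X^2-Y^2)/2$, we obtain

$$\begin{aligned}\dot V&=-\sum_i\frac{X_i^2+\kappa\|\nabla_{w_i}C\|^2}{\rho_i}-\sum_g\frac{\eta_g}2Y_g(\gamma_gX_g+Y_g)\\&\le-\sum_i\frac{\frac12X_i^2+\kappa\|\nabla_{w_i}C\|^2}{\rho_i}-\sum_g\frac{\eta_g}4Y_g^2.\end{aligned}\tag{14}$$

The conclusion $\dot V\le0$ needs only $\eta_gR\le2$. It therefore holds near each state with $V\le\bar V$, and the trajectory cannot leave this sublevel set. The same computation, with an arbitrary vector in place of $\nabla V$, shows that $\Gamma+\Gamma^T$ is positive definite on this set.

**Removals.** When $\theta_g$ first reaches $\frac12$, we have $\dot\theta_g\le0$, and so $G_g\ge-\nu c_g$. At $\theta_g=\frac12$, equation (5) reads $G_g=C_g(1)-C_g(0)$. Setting $\theta_g$ to zero therefore changes $C$ by $-G_g/2\le\nu c_g/2$. The penalty $\nu P$ falls by at least $\nu c_g\psi(\frac12)=\nu c_g/2$. Hence $V$ does not increase.

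**Convergence.** The bound $V\le\bar V$ keeps the scales bounded and the gates away from 1. Both $\nabla_{w_i}C$ and $\partial C/\partial\theta_i$ vanish at $\rho_i=0$, so they are $O(\rho_i)$ by (A1). It follows that $\dot\zeta$ and $\dot\rho_i/\rho_i$ are bounded, and the solution exists for all time.

There are finitely many removals, so consider the trajectory after the last one. Each $Y_i$ is Lipschitz in time, and it is square integrable by (14). Hence

$$Y_i=2(1-\theta_i)\,\partial C/\partial\theta_i+\nu c_i\to0,$$

which forces $\liminf\rho_i>0$. The trajectory thus stays in a compact subset of the open state space. On this subset, for some $a>0$, we have $\dot V\le-a\|\nabla V\|^2$ and $\dot V\le-a\|\nabla V\|\,\|\dot\zeta\|$.

Let $\zeta_*$ be an accumulation point. We use the Kurdyka–Łojasiewicz inequality for analytic or $C^1$ definable functions [19]. It provides a continuous increasing function $\chi$, differentiable away from 0 and with $\chi(0)=0$, such that

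$$\chi'(V-V(\zeta_*))\,\|\nabla V\|\ge1$$

at all points near $\zeta_*$ where $V>V(\zeta_*)$. If $V$ reaches $V(\zeta_*)$ in finite time, the trajectory is stationary from then on. Otherwise, $\frac d{dt}\chi(V-V(\zeta_*))\le-a\|\dot\zeta\|$ near $\zeta_*$. Once the trajectory is close enough to $\zeta_*$, its remaining length is therefore too small for it to leave. In both cases it converges to $\zeta_*$. Integrability of $\|\nabla V\|^2$ gives $\nabla V(\zeta_*)=0$.

**Avoidance of saddles.** Suppose that the Hessian $H$ of $V$ at $\zeta_*$ has a negative eigenvalue. Along the linearized flow $\dot v=-\Gamma Hv$, the form $q=v^THv$ satisfies

$$\dot q\le-a_1\|Hv\|^2\le-a_2|q|$$

for some $a_1,a_2>0$. If $q(0)<0$, then $|q|$ grows exponentially. Hence $-\Gamma H$ has an eigenvalue with positive real part.

By the center-stable manifold theorem [20, Theorem III.7], such an equilibrium has a neighborhood in which the points whose forward orbits never leave lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. The backward flow is $C^1$ and maps null sets to null sets. As in [21], the states that converge to such an equilibrium without further removals therefore form a null set.

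**Null sets under removals and changes of stage.** Consider a state whose first removal occurs at time $t$, at a point $\zeta$ of the face $\{\theta_g=\frac12\}$. This state is the image of $(t,\zeta)$ under the backward flow. That is a $C^1$ map between manifolds of equal dimension, so it sends null sets to null sets.

Points where a second gate equals $\frac12$ are null in the face, so a simultaneous first removal is a null event. The state $\zeta'$ after the removal is obtained from $\zeta$ by deleting coordinates. By Fubini's theorem, any null set of pairs $(t,\zeta')$ is therefore reached only from a null set of initial states.

Induction on the number of gates, again with Fubini's theorem, now gives two conclusions. For almost every starting state, a stage has no simultaneous removals and does not converge to a saddle as above. Also, for each $T$, the preimage of a null set under the time-$T$ evolution, including removals, is null. There are only countably many finite sequences of integer stage lengths, so one null set serves for all of them. ∎

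## Appendix B: Proof of Theorem 3.2

We drop the index $l$ from $B_l,\Lambda_l,c_l$ and put $h_i=\rho_i\varphi(w_i;z^l)$.

**Part (a).** By (4), stationarity gives $C_g'(1)=0$ and $2(1-\theta_g)(C_g(0)-C_g(1))=\nu c_g$. Taylor's formula at $t=1$ then yields

$$q_g:=\frac{\nu c_g}{1-\theta_g}=\int_0^1 2t\,C_g''(t)\,dt.\tag{15}$$

By (10), $|C_g''|\le\Lambda(\sum_{i\in U(g)}\rho_i)^2$ on $[0,1]$. This proves (a).

**A restriction of the Hessian.** Replace each $\rho_i$ in the block by $r_i\rho_i$, and differentiate at $r_i=1$. Put $\mu_i=1/(2-\theta_i)$ and

$$\mathcal D_i=\mu_i\big(\partial_{r_i}+2(1-\theta_i)\partial_{\theta_i}\big),$$

with the coefficients frozen at the given state. The matrix $Q_{ij}=\mathcal D_i\mathcal D_jV$ is positive semidefinite.

Let $T_i$ be independent random variables, equal to 1 with probability $\mu_i\theta_i$ and otherwise uniform on $[0,1]$. Note that $\mu_i\theta_i+2\mu_i(1-\theta_i)=1$. For any smooth function $\Phi$,

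$$\mathcal D_i\,\mathbb E\Phi(r_i\xi_i)=\mu_i\theta_i\Phi'(1)+2\mu_i(1-\theta_i)(\Phi(1)-\Phi(0))=\mathbb E\Phi'(T_i).$$

Let $S=D^2F(\sum_i\xi_ih_i)$. Let $S^i$ be the same matrix with $\xi_i$ replaced by $T_i$, and let $S^{ij}$ have both $\xi_i$ and $\xi_j$ replaced. The decay term and the penalty do not couple distinct units. Using also $C_i'(1)=0$, we obtain

$$Q_{ij}=\mathbb E[h_i^TS^{ij}h_j]\quad(i\ne j),\qquad Q_{ii}=\mu_i^2\big(\theta_iC_i''(1)+2(1-\theta_i)q_i\big).\tag{16}$$

We also record that

$$q_i-\mu_iq_i=\frac{\nu c}{2-\theta_i}\ge\frac23\nu c.\tag{17}$$

Choose a set $I$ of $\lceil k/2\rceil$ units with $\rho_i\le\bar\rho:=2B/k$. Write $s=s_{l,\lceil k/2\rceil}$ and $h_u=\sum_iu_ih_i$. Take a minimizing unit vector in (6) for the units of $I$, divide its entries by $\rho_i$, and normalize. This gives a unit vector $u$, supported on $I$, with

$$\|h_u\|_2\le\bar\rho\,s.\tag{18}$$

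**Part (b).** Here $D^2F$ is the identity, and $C_i''\equiv\|h_i\|_2^2=q_i$ by (15). Thus $Q_{ii}=\mu_iq_i$. By (16) and (17), $Q$ is the Gram matrix of the $h_i$ minus the diagonal matrix with entries $\nu c/(2-\theta_i)$. This proves the first inequality in (11). Together with (18), it gives $\frac23\nu c\le4B^2s^2/k^2$, which is the second.

**Part (c).** Let $\Delta=\Lambda\bar\rho^3/B$. For $i\in I$ we have $|C_i'''|\le\Delta$ on $[0,1]$. By (15), $q_i$ is an average of $C_i''$, so $|C_i''(t)-q_i|\le\Delta$ on $[0,1]$.

For all $i,j\in I$, including $i=j$, define

$$\tilde Q_{ij}=\mathbb E[h_i^T(S^i+S^j-S)h_j].$$

For $i\neq j$, the matrix $S^{ij}-S^i-S^j+S$ is a mixed second difference of $D^2F$, with increments of length at most $\bar\rho$. All points involved lie in the ball of radius $B$. Hence $|Q_{ij}-\tilde Q_{ij}|\le\Lambda\bar\rho^4/B^2$. On the diagonal,

$$Q_{ii}\le\mu_iq_i+\Delta,\qquad \tilde Q_{ii}=2\,\mathbb EC_i''(T_i)-\mathbb EC_i''(\xi_i)\ge q_i-3\Delta.$$

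For the vector $u$ in (18), it follows from (17) that

$$0\le u^TQu\le u^T\tilde Qu-\tfrac23\nu c+4\Delta+k\Lambda\bar\rho^4/B^2.\tag{19}$$

Since $\|(S^i-S)h_i\|\le\Lambda\bar\rho^2/B$, we also have

$$\begin{aligned}u^T\tilde Qu&=\mathbb E[h_u^TSh_u]+2\,\mathbb E\Big[h_u^T\sum_iu_i(S^i-S)h_i\Big]\\&\le\Lambda\|h_u\|_2^2+2\Lambda\sqrt k\,\frac{\bar\rho^2}B\|h_u\|_2\le2\Lambda\|h_u\|_2^2+k\Lambda\frac{\bar\rho^4}{B^2}.\end{aligned}$$

Inserting this and (18) into (19) gives $\frac23\nu c\le\Lambda B^2(8s^2/k^2+64/k^3)$. Therefore $k^2\le108N^2\max\{s^2,1/k\}$, which proves (c). ∎

## Appendix C: Proof of Theorem 3.3 and Theorem 3.6

Let $P_n$ be the limit of $P$ in stage $n$. Doubling $\nu$ at the end of a complete stage $n$ raises $V$ by at most $2\nu_nP_n$. By Theorem 3.1, at the beginning of stage $j\ge1$,

$$V\le V_0+2\sum_{n<j}\nu_nP_n.\tag{20}$$

If stage $j$ begins with $V\le\bar V$, the bound persists throughout it. For $j=0$ it holds from the instant at which $V_0$ is evaluated, and Theorem 3.6 is to be read in that sense.

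**Lemma 1.** *In the setting of Theorem 3.2, for every $\sigma\in(0,1]$,*

$$\sum_{i\in I_l}\psi(\theta_i)\le k\log(1/\sigma)+N\sigma.$$

*If the block is gated, then $\psi(\theta_B^l)\le2\log\big(1+B_l\sqrt{\Lambda_l/(\nu\alpha)}\big)$.*

*Proof.* Theorem 3.2(a) and the inequality $\log(et)\le t$ give

$$\psi(\theta_i)\le\log(eN\rho_i/B_l)\le\log(1/\sigma)+\sigma N\rho_i/B_l.$$

Now sum over $i$. For the block gate, Theorem 3.2(a) gives $\psi\le\log(et)$ with $t=B_l\sqrt{\Lambda_l/(\nu\alpha)}$, and $et\le(1+t)^2$. ∎

### C.1 Proof of Theorem 3.3

**Part (a).** Let $V_0$ be the initial value of $V$. Suppose that stages $0,\dots,j-1$ began with $V\le\bar V$ and ended with $k_n\ge2m$ units. At their limit points, (3) gives $\lambda\sum_i\theta_i\rho_i\le3\lambda A$. Hence $\sum_i\rho_i\le B:=6A$. By (11) and Lemma 1,

$$2m\le k_n\le\frac{\sqrt6\,B\sigma}{\sqrt{\nu_n}},\qquad\nu_nP_n\le\sqrt6\,B\sigma\sqrt{\nu_n}\,\log\frac e\sigma.\tag{21}$$

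The first inequality gives $\sqrt{\nu_{j-1}}\le\sqrt6B\sigma/(2m)$. Summing a geometric series,

$$2\sum_{n<j}\nu_nP_n\le\frac{6B^2\varepsilon^2}{1-2^{-1/2}}\le21B^2\varepsilon^2=\lambda A.$$

By (20), stage $j$ also begins with $V\le\bar V$.

Since $\nu_n\to\infty$, (21) cannot hold for all $n$. Some stage therefore ends with fewer than $2m$ units and with $V\le\bar V$. By (3), its network has norm at most $3A$, and

$$\|\hat f-f\|_2^2\le6\lambda A=4536A^2\varepsilon^2\le(68A\varepsilon)^2.$$

**Part (b).** Let $\epsilon_0^2=\lambda/(3A)$. Partition $\Omega$ into finitely many cells of positive measure, on each of which $\varphi$ varies by at most $\epsilon_0$ in $L^2$. For large $K$, with probability at least $1-\delta$, every cell contains at least $\epsilon_0^{-2}$ of the sampled directions. For Lipschitz $\varphi$, the cells can be taken to have measure at least a constant times $\min\{1,\epsilon_0\}^{\dim\Omega}$. A Chernoff bound then gives the stated size of $K$.

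Let $\mu$ represent $f$. Divide the $\mu$-mass of each cell equally among its units, and define $\rho_i^*$ so that $\theta_i\rho_i^*$ is the share of unit $i$. The resulting network is within $A\epsilon_0$ of $f$. Each share is at most $A\epsilon_0^2$ and $\theta_i>\frac12$, so the variance term in (3) is at most $A^2\epsilon_0^2/2$. Hence

$$C(\rho^*)\le C_*+A^2\epsilon_0^2+\lambda A=C_*+\tfrac43\lambda A.$$

While only the scales move, $C$ is convex in $\rho$ and non-increasing in time. The nonnegative function

$$E=\sum_i\big(\rho_i^*\log(\rho_i^*/\rho_i)-\rho_i^*+\rho_i\big)$$

satisfies $\dot E=(\rho^*-\rho)^T\nabla_\rho C\le C(\rho^*)-C(\rho)$. Since $\sum_i\rho_i^*\le2A$, we have $E(0)\le2A\log(2eK)$. At time $T=6\log(2eK)/\lambda$, it follows that

$$C\le C(\rho^*)+E(0)/T\le C_*+\tfrac53\lambda A.$$

Moreover $\psi(\theta_i)\le1$, so $\nu_0P\le\lambda A/3$. Thus $V\le C_*+2\lambda A$ when Algorithm 1 starts.

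The preliminary flow is a diffeomorphism onto its image. The starting state therefore has a density, conditionally on the directions if $\kappa=0$. So part (a) applies almost surely on the event above. ∎

### C.2 Proof of Theorem 3.6

Consider a surviving block $l$, with $k$ units, at the limit point of stage $n<j$. An empty block cannot have a surviving gate there, by (15), so we may assume $k\ge1$. Let $N_n=B_l\sqrt{\Lambda_l/(\nu_nc_l)}$.

Either $k\le2(m_l-1)$, or $k\ge\lceil k/2\rceil\ge m_l$. In the second case Theorem 3.2(c) gives $k\le11N_n\sigma_l$. By Lemma 1, the units of the block contribute at most

$$\Big(2\nu_nc_l(m_l-1)+11\sigma_lB_l\sqrt{\Lambda_l\nu_nc_l}\Big)\log\frac e{\sigma_l}$$

to $\nu_nP_n$. Since $\log(1+at)\le a\log(1+t)$ for $a\ge1$ and $t\ge0$, the block gate contributes at most

$$2\alpha\sqrt{\nu_n\nu}\,\log\Big(1+B_l\sqrt{\Lambda_l/(\nu\alpha)}\Big).$$

We have $\sum_{n<j}\nu_n\le\nu$ and $\sum_{n<j}\sqrt{\nu_n}\le2.42\sqrt\nu$. Inserting these bounds in (20) shows that $V$ is at most the right-hand side of (12). Finally, $\mathbb EJ\le\sum_gc_g\theta_g\le P$, so $C+\nu\mathbb EJ\le V$. ∎

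## Appendix D: Proof of Theorem 3.4 and Corollary 3.5

### D.1 Proof of Theorem 3.4

We may assume $s_m>0$. Let $\varphi_1,\dots,\varphi_m$ attain the maximum in (6).

For (a), take $f=(A/m)\sum_i\varphi_i$. Its difference from a combination of at most $m/2$ of these units has at least $m/2$ coefficients equal to $A/m$. The norm of this difference is therefore at least $s_m(A/m)\sqrt{m/2}$.

For (b), the set $\mathcal F_A$ contains $\sum_iu_i\varphi_i$ whenever $\|u\|\le A/\sqrt m$. It thus contains an $m$-dimensional ball of radius $As_m/\sqrt m$. Project the $2^m$ functions onto the span of this ball. By comparison of volumes, balls centered at these points can cover it only if their radius is at least half of its own. ∎

### D.2 Proof of Corollary 3.5

Suppose first that all units lie within distance $t$ of a subspace of dimension at most $m/2$, with orthogonal projection $\Pi$. For any $m$ units, the vectors $u$ with $\sum_iu_i\Pi\varphi_i=0$ form a space of dimension at least $m/2$. The sum of $\|\sum_iu_i\varphi_i\|_2^2$ over an orthonormal basis of this space is at most $\sum_i\|\varphi_i-\Pi\varphi_i\|_2^2\le mt^2$. Hence $s_m\le\sqrt2\,t$.

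We construct such a subspace by the method of [7, 8], using Haussler's packing lemma [22, Lemma 5.14]. The lemma concerns a family of sets that cuts out $O(n^d)$ subsets from any $n$ points. It states that a subfamily whose pairwise symmetric differences have probability greater than $\tau$ has $O(\tau^{-d})$ members. The statement for general probability measures follows from the finite one by sampling.

Apply it to the half-spaces $H_b=\{x\in\mathbb R^{d+1}:b^Tx>0\}$. As the measure, take the average of the data distribution and the uniform distribution on the sphere. A maximal separated subfamily gives $O_d(\tau^{-d})$ centers. Every $b$ has a center $b'$ such that $H_b\triangle H_{b'}$ has data probability at most $2\tau$ and $\|b-b'\|\le2\pi\tau$.

The functions $(b^Tx)_+$ and $(b^Tx)\mathbf 1_{H_{b'}}(x)$ differ only on $H_b\triangle H_{b'}$. There $|b^Tx|\le\|b-b'\|$, so their $L^2$ distance is $O(\tau^{3/2})$. The functions of the second kind span a space of dimension $O_d(\tau^{-d})$. Taking $\tau$ to be a suitable multiple of $m^{-1/d}$ gives $s_m=O_d(m^{-3/(2d)})$. The error bound follows from Theorem 3.3. ∎
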